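# The Pickup and Delivery Traveling Salesman Problem with FIFO Loading under Random Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the asymptotic optimal value of the pickup and delivery traveling salesman problem with first-in-first-out loading, when the arc costs of the complete directed graph are independent exponential variables of mean one. With $n$ requests, the optimum divided by $\sqrt n$ converges in probability to a constant. This constant is given by a variational formula and lies between $0.606$ and $0.701$. Under last-in-first-out loading the corresponding limit exceeds $1.43$. The two policies allow the same number of tours, yet in this model the best FIFO tour costs less than half as much as the best LIFO tour.

Keywords: Traveling salesman problem, pickup and delivery, FIFO loading, LIFO loading, probabilistic analysis.

## 1 Introduction

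In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one vehicle must carry each of $n$ loads from its origin to its destination at minimum total cost. In the *TSPPD with FIFO Loading* (TSPPDF) the vehicle behaves as a queue, and in the *TSPPD with LIFO Loading* (TSPPDL) it behaves as a stack.

The TSPPDF is due to Erdogan et al. (2009). Exact algorithms were given by Carrabs et al. (2007) for both policies, by Cordeau et al. (2010a) for FIFO, and by Cordeau et al. (2010b) for LIFO. Cordeau et al. (2010a) conclude from their experiments that the FIFO problem seems to be the harder one, and they stress how much the two structures differ. Counting does not reveal this difference. The policies allow exactly the same number of tours, so with independent, identically distributed costs they have the same expected number of tours below any given cost. We ask whether their optimal values are also the same and, if not, what they are.

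Independent costs are a classical model for the asymmetric TSP, whose optimum is then close to that of the assignment problem (Karp, 1979; Aldous, 2001). Matching problems with other cost distributions were analyzed by Mézard and Parisi (1985) and Wästlund (2009). Random Euclidean pickup and delivery problems were studied, among others, by Stein (1978) and Olsen (2016). We know of no limit theorem for the TSPPDF.

General results on minimum-weight random structures give orders of magnitude (Frankston et al., 2021) or concentration (Larsson Danielsson, 2024), but not limit constants. The closest work concerns spanning regular subgraphs of random graphs (Riordan, 2000; Kahn et al., 2021), since contracting the requests of a FIFO tour gives an essentially 4-regular graph. Zhukovskii (2025) proved that the sharp threshold equals the first-moment bound for many such graphs, provided that their small subgraphs have large boundaries. FIFO tours violate this condition whenever several requests are loaded consecutively and unloaded consecutively.

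In this article, we find the limit constants of both problems for independent exponential costs. The FIFO constant is strictly larger than the first-moment bound and less than half of the LIFO constant. Requests that travel together are handled by the partition function of a matching problem, and the remaining arcs by a second-moment argument. An entropy inequality joins the two parts.

Section 2 states the results, and Section 3 relates FIFO tours to matchings. The lower and upper bounds for the TSPPDF are proved in Sections 4 and 5. Section 6 treats the TSPPDL, and Section 7 concludes.

## 2 Problem Definition and Main Results

As in Cordeau et al. (2010a), nodes $0$ and $2n+1$ are the depots, and request $i\in P=\{1,\dots,n\}$ has pickup node $i$ and delivery node $n+i$. A *tour* is a Hamiltonian path from $0$ to $2n+1$ that visits each $i$ before $n+i$. Under FIFO each delivery concerns the oldest load on board, and under LIFO the newest. There is no capacity constraint.

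Throughout, the costs $c_{ij}$ of all ordered pairs of nodes are independent exponential variables of mean one. The two optimal values are denoted by $\mathrm{OPT}_F$ and $\mathrm{OPT}_L$. We write *whp* for "with probability tending to one".

The *word* of a tour has a letter $p$ for each pickup and a letter $d$ for each delivery. Under either policy, a tour is determined by its word and its pickup order. There are therefore $n!\,\mathrm{Cat}_n$ tours, where $\mathrm{Cat}_n\le4^n$ is the Catalan number.

Let $(\xi_k)$ be a Poisson process on $(0,\infty)$ with intensity $x\,dx$. For $\beta,z>0$, let $X\in[0,1]$ solve the distributional equation

$$X\overset{d}{=}\Big(1+z\sum_k e^{-\beta\xi_k}X_k\Big)^{-1},\tag{1}$$

where the $X_k$ are independent copies of $X$. The solution is unique by Proposition 3. Put

$$\rho(\beta,z)=\mathbb EX,\qquad \psi(\beta,z)=\int_0^z\frac{1-\rho(\beta,y)}{y}\,dy .$$

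**Proposition 1** *The ratios $\mathrm{OPT}_F/\sqrt n$ and $\mathrm{OPT}_L/\sqrt n$ converge in probability to*

$$\gamma_F=\max_{\beta>0}\ \min_{z>0}\ \frac1\beta\Big(\log z-\psi(\beta,z)+\frac{\beta^2}{3z}\Big),\qquad \gamma_L=\sup_{\beta,z>0}\ \frac{\log z-\psi(\beta,z)}{\beta},$$

*respectively. Moreover,*

$$0.606<\frac1{\sqrt e}<\gamma_F<\frac2{\sqrt{3e}}<0.701\qquad\text{and}\qquad\gamma_L>1.43>2\gamma_F .$$

The constant $\gamma_L$ is that of an assignment problem whose costs are sums of two exponentials, for which Wästlund (2009) gives the numerical value $1.617$. A rough numerical solution of (1) suggests $\gamma_F\approx0.62$. Neither decimal value is used or proved here.

The expected number of tours with a given word and cost at most $x\sqrt n$ is at most

$$n!\,\frac{(x\sqrt n)^{2n}}{(2n)!}\le\Big(\frac{ex^2}{4}\Big)^n.$$

Summing over all words gives the first-moment bound $1/\sqrt e$, which by Proposition 1 is not attained. Summing over $e^{o(n)}$ words gives the bound $2/\sqrt e>\sqrt3\,\gamma_F$, and hence the following consequence.

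**Proposition 2** *Fix a list of $e^{o(n)}$ words, independently of the costs. Whp every FIFO tour whose word is in the list costs more than $\sqrt3\,\mathrm{OPT}_F$.*

## 3 Batches and Matchings

### 3.1 Reduced words

The arcs $(i,j)$ and $(n+i,n+j)$, with $i,j\in P$, are called *twins*. Their joint *length* is

$$\ell_{ij}=\sqrt n\,(c_{ij}+c_{n+i,n+j}),$$

which has density $(x/n)e^{-x/\sqrt n}$. A *batch* is a sequence of requests that are picked up consecutively and delivered consecutively, so that each step of a batch uses two twins. Every FIFO tour splits uniquely into maximal batches. Its other arcs are called *links*, and no two links are twins.

A word is *reduced* if there is no $l$ for which the $l$th and $(l+1)$th letters $p$ are adjacent and the $l$th and $(l+1)$th letters $d$ are also adjacent. Let $r_m$ be the number of reduced words with $m$ requests.

**Observation 1** *FIFO tours correspond bijectively to triples consisting of a partition of $P$ into $m$ batches, an ordering of these batches, and a reduced word with $m$ requests. Moreover, $r_m\le3^m$ and $r_m^{1/m}\to3$.*

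**Proof.** The bijection contracts each maximal batch to one request. It gives $\mathrm{Cat}_n=\sum_m\binom{n-1}{m-1}r_m$. This identity determines the $r_m$, and it is satisfied by the Motzkin numbers (Donaghey, 1977). Hence $r_m$ is the Motzkin number of index $m-1$, for which both estimates are standard. $\square$

### 3.2 Tools from the matching literature

The steps of a set of disjoint batches form a matching in the bipartite graph $B$ on two copies of $P$, with edges $(i,j)$, $i\ne j$. Define

$$Z_n(\beta,z)=\sum_{M\text{ matching of }B}z^{|M|}e^{-\beta\ell(M)} .$$

The next proposition adapts known results on this partition function (Heilmann and Lieb, 1972; Bordenave et al., 2013; Alberici and Contucci, 2014). With $X,X'$ independent solutions of (1), put $Y_x=ze^{-\beta x}XX'$ and

$$a=\int_0^\infty\mathbb E\frac{Y_x}{1+Y_x}\,x^2\,dx,\qquad s=\psi-(1-\rho)\log z+\beta a .$$

**Proposition 3**

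*(a) Equation (1) has a unique solution. The functions $\rho$ and $a$ are continuous, $z\rho$ is strictly increasing in $z$, and*

$$1-\rho<z\rho^2/\beta^2,\qquad \beta a\le2z\rho^2/\beta^2.\tag{2}$$

*(b) We have $n^{-1}\log Z_n\to\psi$ in probability, and $\partial_\beta\psi=-a$.*

*(c) For every $\eta>0$, whp at least $e^{(s-\eta)n}$ matchings satisfy $\big||M|-(1-\rho)n\big|\le\eta n$ and $\ell(M)\le(a+\eta)n$.*

**Proof.** (a) The map defined by (1) reverses stochastic order. Starting from $X=1$, its even iterates decrease to a limit $X^+$ and its odd iterates increase to a limit $X^-$. The map exchanges these limits, and every solution lies between them. The Mecke formula for Poisson processes gives

$$1-\mathbb EX^{\pm}=\int_0^\infty\mathbb E\frac{ze^{-\beta x}X^+X^-}{1+ze^{-\beta x}X^+X^-}\,x\,dx,$$

with $X^+$ and $X^-$ independent. The right-hand side is the same for both signs, so the two laws coincide. This identity and the definition of $a$ give (2), since $Y_x/(1+Y_x)<Y_x$.

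Both $\rho$ and $a$ are limits of increasing and of decreasing sequences of continuous functions, so they are continuous. By induction, the even iterates are nonincreasing in $z$, while $z$ times the odd iterates are nondecreasing. Thus $X$ is stochastically nonincreasing in $z$, and $zX\overset d=(1/z+\sum_ke^{-\beta\xi_k}X_k)^{-1}$ is strictly increasing.

(b) Draw $M$ with probability proportional to its term in $Z_n$. The probability $R_B(i)$ that vertex $i$ is unmatched satisfies

$$R_B(i)=\Big(1+z\sum_je^{-\beta\ell_{ij}}R_{B-i}(j)\Big)^{-1}.$$

Iterating a fixed number of times and replacing the last values by $0$ or $1$ gives lower and upper bounds on $R_B(i)$. At any vertex, the edges longer than $\Delta$ have expected total weight tending to zero as $\Delta\to\infty$. The other edges converge locally to the Poisson tree underlying (1). Hence $R_B(i)$ converges in law to $X$.

Likewise, $R_{B-ij}(i)$ and $R_{B-i}(j)$ converge to independent copies of $X$, and they do not depend on $\ell_{ij}$. Edge $ij$ belongs to $M$ with probability $Y/(1+Y)$, where $Y=ze^{-\beta\ell_{ij}}R_{B-ij}(i)R_{B-i}(j)$. By dominated convergence, the derivatives of $n^{-1}\mathbb E\log Z_n$ in $\log z$ and in $\beta$ tend to $1-\rho$ and $-a$. Integration gives $n^{-1}\mathbb E\log Z_n\to\psi$ and $\partial_\beta\psi=-a$. Deleting an edge changes $\log Z_n$ by at most $ze^{-\beta\ell_{ij}}$, so the variance of $\log Z_n$ is $O(n)$ by the Efron–Stein inequality.

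(c) Since $\psi$ is differentiable, Markov's inequality and (b) at nearby parameters show that $(|M|/n,\ell(M)/n)$ concentrates at $(1-\rho,a)$. Dividing $Z_n$ by the weight of one such matching gives the count. $\square$

### 3.3 The variational formula

Put $\varphi(\beta)=\max_z\{\psi(\beta,z)-\log z-\beta^2/(3z)\}$, so that $\gamma_F=\max_\beta\,(-\varphi(\beta)/\beta)$.

**Proposition 4** *Both maxima are attained, and $1/\sqrt e<\gamma_F<2/\sqrt{3e}$. For every $\eta>0$ there are $\beta,z>0$ such that*

$$\beta^2=3z\rho,\qquad \log z<\min\{2,\,1+s/\rho\},\qquad a+2\rho/\beta<\gamma_F+\eta.\tag{3}$$

**Proof.** Let $r\in(0,1)$ solve $1-r=zr^2/\beta^2$. By (2) we have $\rho>r$, so $z\rho$ increases from $0$ to $\infty$. The maximum defining $\varphi$ is therefore attained exactly where $z\rho=\beta^2/3$. This point is continuous in $\beta$, and so

$$\varphi'=-a-2\rho/\beta,\qquad \varphi-\beta\varphi'=s+\rho-\rho\log z.\tag{4}$$

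Integrating $\rho>r$ gives $0<\psi<-2\log r-(1-r)$. With $\mu=1-r$, we obtain

$$\psi-\log z-\frac{\beta^2}{3z}<-\log\beta^2-\log\mu-\mu-\frac{(1-\mu)^2}{3\mu}.$$

The right-hand side is largest at $\mu=1/4$. Together with $\psi>0$, this yields

$$\log(e\beta^2/4)<-\varphi(\beta)<\log(e\beta^2/3).\tag{5}$$

Hence $-\varphi/\beta$ attains its maximum, and the bounds on $\gamma_F$ follow.

Let $\beta^*$ be the smallest maximizer, so that $-\varphi'(\beta^*)=\gamma_F$. There are points $\beta<\beta^*$ arbitrarily close to $\beta^*$ at which $-\varphi/\beta$ has positive derivative, that is, $\varphi-\beta\varphi'>0$. By (4), these points satisfy every condition in (3) except possibly $\log z<2$.

For that condition, (2) gives $\rho>3/4$ and $\beta a\le2\rho/3$. By (5), $\log(e\beta^2/4)<-\varphi<\beta a+2\rho\le8\rho/3$. Therefore

$$z=\frac{\beta^2}{3\rho}<\frac4{3\rho}e^{8\rho/3-1}\le\frac43e^{5/3}<e^2.\qquad\square$$

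### 3.4 Completing partial solutions

We use the cost splitting of Walkup (1979). A *closed route* is a path that serves a set of requests completely, starting and ending with an empty vehicle.

**Observation 2** *Suppose that for every $\varepsilon>0$, whp there are disjoint closed FIFO routes of total cost at most $(\gamma+\varepsilon)\sqrt n$ that serve all but $\varepsilon n$ requests. Then for every $\varepsilon>0$, whp $\mathrm{OPT}_F\le(\gamma+\varepsilon)\sqrt n$.*

**Proof.** Write $c=\min\{c'/(1-\delta),\,c''/\delta\}$, where $c'$ and $c''$ are independent copies of $c$. Find the routes for $c'$.

Order the remaining requests by the nearest-neighbor rule for the costs $c''_{ij}+c''_{n+i,n+j}$. Pick them all up and then deliver them all. The minimum of $j$ such sums has mean $O(j^{-1/2})$, so this closed route has expected $c''$-cost $O(\sqrt{\varepsilon n})$. Chain all routes by the nearest-neighbor rule, at expected $c''$-cost $O(\log n)$. Take $\delta=\varepsilon^{1/4}$, apply Markov's inequality, and let $\varepsilon\to0$. $\square$

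## 4 Lower Bound for FIFO Loading

From now on $\theta=\beta\sqrt n$. For a constant $\Delta$, let $Q$ be the set of pairs $(i,j)$ with $\ell_{ij}\le\Delta$. By the *$Q$-data* we mean $Q$ together with the costs of the corresponding twins.

**Proposition 5** *For every $\varepsilon>0$, whp $\mathrm{OPT}_F\ge(\gamma_F-\varepsilon)\sqrt n$.*

**Proof.** Take $\beta$ with $\varphi(\beta)=-\beta\gamma_F$, and condition on the $Q$-data. Whp $|Q|\le\Delta^2n$. For any tour, the conditional expectation of $e^{-\theta\cdot\text{cost}}$ is a product over its batch steps and links. For large $n$ the factors are as follows:

- a step in $Q$ contributes $e^{-\beta\ell_{ij}}$;
- any other step contributes at most $\eta/n$, where $\eta=2\int_\Delta^\infty xe^{-\beta x}dx$;
- a link belonging to a pair of $Q$ contributes at most $1$;
- any other link contributes at most $1/\theta$.

Fix $m$ batches and a reduced word. A link belonging to $(i,j)\in Q$ forces the batch starting at $j$ to follow directly the batch ending at $i$. Any $b$ such conditions hold in at most $(m-b)!\le m!/b!$ orderings. The sum over all orderings of the product of the link factors is therefore at most

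$$\theta^{-2m}\,m!\sum_{b\ge0}\frac{(\theta|Q|)^b}{(b!)^2}=\theta^{-2m}\,m!\,e^{O(n^{3/4})}.$$

For any $z>0$, the products of the step factors over all partitions into $m$ batches sum to at most $z^{m-n}Z_Q(\beta,z)e^{z\eta n}$. Here $Z_Q\le Z_n$ is the partition function restricted to $Q$. By Observation 1, the tours with $m$ batches contribute at most

$$e^{o(n)}\,m!\,(3z/\theta^2)^m\,z^{-n}Z_Q(\beta,z)\,e^{z\eta n}.$$

Fix an integer $J$, round $m/n$ up to a multiple $y$ of $1/J$, and choose $z=\beta^2/(3y)$. Then

$$m!\,(3z/\theta^2)^m\le m!/m^m\le e^{-yn+n/J+o(n)}.$$

Only $J$ values of $z$ occur, so Proposition 3(b) applies to all of them simultaneously. Whp the total over all tours is at most $\exp\{n(\varphi(\beta)+1/J+\beta^2J\eta/3+o(1))\}$.

By Markov's inequality, the conditional probability that some tour costs at most $(\gamma_F-\varepsilon)\sqrt n$ is at most $\exp\{n(-\beta\varepsilon+1/J+\beta^2J\eta/3+o(1))\}$. Choose first $J$ and then $\Delta$ large. $\square$

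## 5 Upper Bound for FIFO Loading

Fix $\beta,z$ as in (3), and fix $\varepsilon>0$ so small that

$$\log z+7\varepsilon\le\min\{2,\,1+s/\rho\}.\tag{6}$$

The letter $C$ denotes constants that may depend on these choices but not on $n$.

We use the bounded differences inequality (McDiarmid, 1989) in the following form. Let $f$ be a function of $n$ independent variables, or of a uniform permutation of $n$ elements. If changing one variable, or transposing two elements, changes $f$ by $O(1)$, then $\Pr(|f-\mathbb Ef|\ge y)\le2e^{-\Omega(y^2/n)}$.

### 5.1 Tiles and blocks

We first build a large family of reduced words with a product structure. A *tile* is a word consisting of $pd$ followed by a reduced word with $t-1\ge1$ requests. It is itself reduced.

Cut a tile into *rows*, as in the levelings of Heath and Rosenberg (1992). Row $0$ is the first letter. For $r\ge1$, row $r$ continues until just before the first delivery of a request not picked up in rows $0,\dots,r-1$, or until the word ends. Thus row $r\ge1$ starts with $d$, and it delivers exactly the requests picked up in row $r-1$. Row $1$ ends with $p$, and the last row has index $h$ with $2\le h\le t$.

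By Observation 1, we can fix $t$, $h$ and a set $\mathcal T$ of tiles with last row $h$ such that

$$|\mathcal T|\ge e\sqrt{2t}\,(3e^{-\varepsilon})^t.\tag{7}$$

Let $w=\lceil\log^2n\rceil$. A *block* has $w$ consecutive *slots*, each holding a tile of $\mathcal T$. Its word lists row $0$ of all slots in order, then row $1$ of all slots, and so on. Matching each delivery with its pickup in the same tile respects FIFO. At least $w-1$ letters separate the two letters of any request.

The word of a block is reduced. Two consecutive requests picked up in the same row of the same tile inherit this property from the tile. Otherwise, the later request is the first pickup of a row $r$ of its tile. If $r\ge1$, this pickup is preceded by a $d$. If $r=0$, the delivery of the earlier request is followed by a $p$.

### 5.2 Layouts

We regard $Q$ as a directed graph on $P$.

**Proposition 6** *There are constants $\Delta,\Lambda$ such that whp the following objects exist and can be chosen as functions of the $Q$-data.*

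- *A subgraph $\Gamma$ of $Q$ with degrees at most $\Lambda$ and no undirected cycle of length at most $6t\Lambda$. Its directed paths with at most $\Lambda$ requests are called candidate batches.*
- *A multiple $m$ of $wt$ with $e^{-\varepsilon}\rho n\le m\le(\rho+\varepsilon)n$.*
- *A family $\mathcal F$ with $|\mathcal F|\ge e^{(s/\rho-\varepsilon)m}$. Each member consists of $m$ disjoint candidate batches that have total length at most $(a+\varepsilon)n$ and cover all but $\Lambda wt$ requests.*

**Proof.** Obtain $\Gamma$ from $Q$ by deleting the edges at vertices of degree above $\Lambda$ and the edges on short cycles. The latter have expected number $O(1)$.

Take the matchings of Proposition 3(c), with $\eta$ small. From each, delete the edges outside $\Gamma$, and cut the remaining paths and cycles into paths with at most $\Lambda$ requests. Given $\kappa>0$, whp this deletes at most $\kappa n$ edges from each matching if $\Delta$, and then $\Lambda$, are large.

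The expected number of sets of $j$ edges with total length at most $(a+1)n$ is at most

$$\frac{n^{3j}(a+1)^{2j}}{j!\,(2j)!}.$$

Whp the deletions therefore reduce the number of matchings by a factor of at most $e^{O(\kappa\log(1/\kappa))n}$. Keep the most frequent number of batches, and discard fewer than $wt$ batches to reach a multiple of $wt$. This loses a factor $e^{o(n)}$. Small $\eta$ and $\kappa$ give the stated properties, all of which involve only the $Q$-data. $\square$

Condition on such $Q$-data. Take $m/(wt)$ blocks, and give each slot $t$ *positions*, one for each request of its tile. A *layout* assigns a tile to every slot and places the batches of some $F\in\mathcal F$ on the $m$ positions in any order.

Each block then becomes a closed FIFO route, whose links join consecutive letters. We also regard links as edges between positions. The positions of a slot are connected by the links within its rows, because consecutive rows share a position.

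Define $\tilde c$ from $c$ by resampling the twins of each pair in $Q$, conditionally on $\ell_{ij}>\Delta$. Then $\tilde c$ is independent of the $Q$-data. A slot is *cheap* if the links leaving its letters have total $\tilde c$-cost at most $2t/\theta$. A block or a layout is cheap if all its slots are.

### 5.3 Typical layouts

Put $R=(|\mathcal F|\,m!)^{1/m}$ and $\alpha=1-e^{-\varepsilon}$. A set of $k$ batches is *heavy* if a uniform layout places them on $k$ prescribed positions, in a prescribed order, with probability greater than $(e^\varepsilon/R)^k$.

**Proposition 7** *There is a constant $\delta>0$ with the following property. For every $k\ge\alpha m/2$, the batches on any $k$ fixed positions of a uniform layout form a heavy set with probability at most $2e^{-\delta m}$.*

**Proof.** There are at most $R^ke^{-\varepsilon k}/k!$ heavy sets of size $k$. Suppose that the claim fails. Then there is $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\ge e^{-\delta m}|\mathcal F|$ such that, in each member, at least a fraction $e^{-\delta m}$ of the $k$-subsets are heavy.

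Let $L_1,\dots,L_m$ be a uniform ordering of a uniform member of $\mathcal F'$. By bounded differences, the symmetric difference between $\{L_1,\dots,L_k\}$ and a nearest heavy set has expected size $O(\sqrt\delta\,m)$. There are only $O(m)$ candidate batches. This symmetric difference therefore has entropy at most $\eta m$, where $\eta\to0$ as $\delta\to0$. Thus

$$\mathrm{Ent}(L_1,\dots,L_k)\le k\log R-\varepsilon k+\eta m .$$

On the other hand, the sequence is exchangeable, so $\mathrm{Ent}(L_j\mid L_1,\dots,L_{j-1})$ is nonincreasing in $j$ (Han, 1978). Hence

$$\mathrm{Ent}(L_1,\dots,L_k)\ge\frac km\log(|\mathcal F'|\,m!)\ge k\log R-\delta k .$$

The two bounds are contradictory for small $\delta$. $\square$

Two batches of a layout are *close* if some candidate batch leads from the first request of one to the last request of the other. Each batch is close to $O(1)$ others. A *mixed cycle* is a cycle on at most $9t$ batches whose edges are links or closeness relations, with at least one edge of each kind. Cycles of length two are allowed.

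The expected number of mixed cycles in a uniform layout is $O(1)$. Indeed, fix the batch set and the tiles. A mixed cycle has $j\ge1$ maximal paths of closeness edges, which can be chosen in $O(n^j)$ ways. It also requires $j$ disjoint pairs of batches to be placed at bounded distance in the graph of positions, which has probability $O(n^{-j})$.

A layout is *typical* if both of the following hold:

- (i) it has at most $\log n$ mixed cycles;
- (ii) for any $n/(\log n)^{1/3}$ or fewer intervals of its block words, the set of batches having a letter in these intervals is not heavy, provided that it has at least $\alpha m/2$ members.

There are $e^{o(n)}$ choices of intervals. By Proposition 7 and Markov's inequality, at least half of all layouts are typical.

### 5.4 Overlap of two layouts

Fix a typical layout $H$ with batch set $F$, and let $H'$ be any layout. A link of $H'$ is *shared* if it is also a link of $H$. We use three terms for the parts of $H'$:

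- A position or slot is *touched* if it is incident with a shared link.
- A slot is *full* if each of its letters has a shared incoming link and a shared outgoing link. The first and last slots of a block are never full.
- A slot is *inner* if it and its two neighbors are full and all its batches belong to $F$.

Let $v$ be the number of touched positions, and let $u$ be the number of components they form under shared links. Write $2v-b$ for the number of shared links. Let $k$ be the number of positions in inner slots, and let $\nu$ be the number of touched slots that are not inner. Note that $v-k\le t\nu$.

**Proposition 8**

*(a) We have $u\le b$ and $u\le b/3+2v/w$.*

*(b) We have $\nu\le6b+9t\log n$.*

*(c) The tiles and batches of a maximal run of inner slots are determined by $H$, the length of the run, and the batch on the first position of either adjacent slot.*

**Proof.** (a) The letters of a component form maximal segments joined by shared links, and $b$ is the total number of these segments. In a component with fewer than $w/2$ positions, no segment contains both letters of a position. Such a component has at least two segments. If it had exactly two, the earlier one would consist of at least two pickups and the later one of their deliveries. This is impossible in a reduced word, so it has at least three segments.

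(b) Each position has four places for a link, and $2b$ places at touched positions carry no shared link. A slot is connected, so every touched slot that is not full contains such a place. There are thus at most $2b$ of these slots, and at most $4b$ full slots adjacent to them.

It remains to consider three consecutive full slots whose middle slot contains a batch outside $F$. For each batch $K$ of these slots, the first request of $K$ starts a batch $f(K)\in F$, and its last request ends a batch $g(K)\in F$. Both maps are injective. For each $K\notin F$, draw an auxiliary edge from $f(K)$ to $g(K)$.

The auxiliary edges contain no loop or cycle. Otherwise we obtain a closed walk in $\Gamma$ that traverses the corresponding batches $K$ forwards and batches of $F$ backwards. It has fewer than $6t\Lambda$ edges, so it lies in a forest and uses each edge equally often in both directions. The two collections of disjoint paths then have the same edges, which forces $K\in F$.

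Now let $K\notin F$ lie in the middle slot, with its letters in rows $r$ and $r+1$. Since $h\ge2$, there is a third row. Start at the last request of $K$ and follow row $r$ into the right slot. Move within that slot to the third row, and follow it back into the left slot. Then move within the left slot to row $r$, and follow it to the first request of $K$.

This walk does not traverse $K$. It yields a walk from $g(K)$ to $f(K)$ made of links of $H$ and other auxiliary edges. The auxiliary edge of $K$ therefore lies on a cycle of length at most $9t$, and this cycle must contain a link. So $f(K)$ lies on a mixed cycle. By (i), this happens for at most $9t\log n$ middle slots.

(c) Following the links of $H$ along row $0$, forwards or backwards, determines the first batch of every slot in the run. This batch gives row $0$ of its slot.

Suppose that row $r-1$ of an inner slot is known. Row $r$ starts with the delivery of the first batch picked up in row $r-1$, and it then follows $H$. Row $r$ of the next slot starts with a delivery and is entered by a shared link. Hence row $r$ ends just before the first delivery in $H$ of a batch not picked up in row $r-1$. Induction on $r$ determines the slot. $\square$

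### 5.5 Second moment

**Proposition 9** *A cheap layout exists with probability at least $\exp(-4n^{0.6})$, for large $n$.*

**Proof.** Let $J\in\{2t-1,2t\}$ be the number of links leaving the letters of a slot, and let $q$ be the product of $(2t/\theta)^J/J!$ over all slots. The links of a layout include no two twins, so their $\tilde c$-costs are independent. Their densities are $1-O(n^{-1/2})$ on $[0,2t/\theta]$. Hence

$$\Pr(H\text{ is cheap})\ge q\,e^{-O(\sqrt n)}.$$

The links of two layouts have joint density at most $(1+O(1/n))^{4n}\le C$. Suppose that $j$ of the $J$ links of a slot of $H'$ are shared. The other links of that slot range over a volume of at most $(2t/\theta)^{J-j}/(J-j)!$. This is at most $\theta^j$ times the factor of the slot in $q$. For an inner slot, Stirling's formula improves this ratio to $e\sqrt{2t}\,(\theta/e)^{2t}$. Therefore

$$\Pr(H\text{ and }H'\text{ are cheap})\le Cq^2W(H'),\qquad W(H')=\theta^{2v-b}\big(e\sqrt{2t}\,e^{-2t}\big)^{k/t}.$$

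We show that the average of $W(H')$ over all layouts $H'$ is at most $\exp(3n^{0.6})$, for every typical $H$. The Cauchy–Schwarz inequality, applied to the number of cheap typical layouts, then proves the proposition.

Layouts with no shared link contribute at most $1$. For the others, fix $(v,u,b,k,\nu)$. The *record* of $H'$ lists the touched slots and their tiles, the inner slots, the shared links, and the batches on touched positions. We count records in three steps.

1. Order the slots of each block cyclically. The touched slots form at most $u$ intervals, each ending with a slot that is not inner. Their starting points can be chosen in at most $(em/u)^u$ ways. We then mark which touched slots are not inner, and which of those end an interval. This can be done in at most $\binom{k/t+\nu}{\nu}2^\nu\le e^{\varepsilon k}C^\nu$ ways.

2. For the $\nu$ slots that are not inner, the tiles and the places of shared links can be chosen in at most $C^\nu$ ways.

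3. Replace each maximal run of inner slots by one edge between the first positions of its two adjacent slots. Those slots are full, so there are still $u$ components. Choose one batch in each component, in at most $(Cn)^u$ ways. Along each edge, the batch at one end and $H$ determine the first or last request of the batch at the other end, which leaves at most $C$ choices. This gives a factor $C^\nu$. Proposition 8(c) then determines all inner slots.

By Proposition 8(a),

$$(n^2/u)^u\le e^{n^{0.6}}n^{1.4u}\le e^{n^{0.6}}n^{7b/15}e^{\varepsilon v}.$$

Using also Proposition 8(b), the number of records is at most $e^{2n^{0.6}}C^bn^{7b/15}e^{2\varepsilon k}$.

A uniform layout agrees with a given record with probability at most $|\mathcal T|^{-k/t}\pi$. Here $\pi$ is the largest probability, over these records, that the $v$ specified batches occupy their specified positions. We also have $\theta^2=3z\rho n\le3ze^\varepsilon m$. By (7), the contribution of these parameters to the average of $W$ is at most

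$$n^{O(1)}e^{2n^{0.6}}\,\big(Cn^{-1/30}\big)^b\,\big(ze^{-2+4\varepsilon}\big)^k\,m^v\pi.\tag{8}$$

Since the batches are uniformly ordered, $\pi\le(m-v)!/m!$. Three cases arise.

- (a) If $v\le\alpha m$, then $m^v\pi\le e^{\varepsilon v}\le e^{\varepsilon k}C^\nu$. By (6), $ze^{-2+5\varepsilon}\le1$. Hence (8) is at most $n^{O(1)}e^{2n^{0.6}}$.

- (b) If $b\ge n/\sqrt{\log n}$, use $m^v\pi\le e^v$. Then (8) is at most $C^nn^{-b/30}=o(1)$.

- (c) Otherwise $\nu=O(n/\sqrt{\log n})$, so $v-k=o(n)$ and $k\ge\alpha m/2$. Each row of a run of inner slots is an interval of a block word of $H$, and there are at most $\nu$ runs. By (ii), the batches in inner slots do not form a heavy set. The remaining batches are uniformly ordered, so $\pi\le(e^\varepsilon/R)^k/(v-k)!$. We have $R\ge me^{s/\rho-1-\varepsilon}$ and $(v-k)!\ge m^{v-k}e^{-o(n)}$. By (6), expression (8) is at most
$$e^{o(n)}\big(ze^{-1-s/\rho+6\varepsilon}\big)^k\le e^{o(n)-\varepsilon k}=o(1).$$

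There are only polynomially many parameter values, so the claimed bound on the average follows. $\square$

### 5.6 Construction of the tour

We raise this small probability to a high one by concentration, following an idea of Frieze (1990).

**Proposition 10** *For every $\eta>0$, whp $\mathrm{OPT}_F\le(\gamma_F+\eta)\sqrt n$.*

**Proof.** Let $Y$ be the largest number of cheap blocks in a layout. Divide the costs $\tilde c$ into $n$ independent groups, where group $i$ contains the arcs leaving $i$ or $n+i$. A request lies in at most one block of a layout, so changing one group changes $Y$ by at most one.

Proposition 9 and bounded differences give $\mathbb EY\ge m/(wt)-O(n^{0.8})$. Hence whp $Y\ge m/(wt)-n^{0.85}$. Each block has $O(\log^2n)$ requests, so the cheap blocks of some layout serve $n-o(n)$ requests.

Their batch steps cost at most $(a+\varepsilon)\sqrt n$, and their links have $\tilde c$-cost at most $2m/\theta\le2(\rho+\varepsilon)\sqrt n/\beta$. The costs $c$ and $\tilde c$ differ only on arcs of pairs in $Q$. In expectation, $O(\sqrt n)$ of these arcs have $\tilde c\le2t/\theta$, and each has $c\le\Delta/\sqrt n$. They therefore add $o(\sqrt n)$ whp.

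Since $\varepsilon$ is arbitrarily small, Observation 2 applies with $\gamma=a+2\rho/\beta$. By (3), this value can be made arbitrarily close to $\gamma_F$. $\square$

## 6 Comparison with LIFO Loading

In this section $\ell_{ij}=\sqrt n\,(c_{ij}+c_{n+j,n+i})$. These lengths have the same joint law as before, so Proposition 3 applies. A path through all requests gives a LIFO tour in which they are picked up in that order and delivered in reverse order. The nearest-neighbor rule thus shows that $\mathbb E\,\mathrm{OPT}_L=O(\sqrt n)$.

**Proposition 11** *We have $\mathrm{OPT}_L/\sqrt n\to\gamma_L$ in probability, and $\gamma_L>1.43$.*

**Proof.** A LIFO tour defines a forest in which $j$ is a child of $i$ if $j$ is loaded directly on top of $i$. A leaf $i$ uses the arc $(i,n+i)$. Whp at most $2n^{0.8}$ of these arcs cost less than $n^{-0.2}$, so an optimal tour has $o(n)$ leaves. Hence all but $o(n)$ requests have exactly one child.

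If $j$ is the only child of $i$, the tour uses both $(i,j)$ and $(n+j,n+i)$. These pairs form a matching $M$ with

$$|M|=n-o(n),\qquad \ell(M)\le\sqrt n\,\mathrm{OPT}_L.\tag{9}$$

Since $Z_n\ge z^{|M|}e^{-\beta\ell(M)}$, whp $\mathrm{OPT}_L/\sqrt n\ge(\log z-\psi)/\beta-o(1)$ for every fixed $\beta,z$. This proves the lower bound and shows that $\gamma_L$ is finite.

For the upper bound, fix $\lambda>0$ and $\beta\ge1$, and take $z=e^{\beta\lambda}$. Let $V$ be the maximum of $\lambda|M|-\ell(M)$ over all matchings. Whp

$$Z_n\le e^{\beta V}\prod_{i\ne j}\big(1+\min\{1,e^{\beta(\lambda-\ell_{ij})}\}\big)\le e^{\beta V+(\lambda+1)^2n}.$$

We also have $\psi\ge\beta(\lambda-\gamma_L)$. Taking $\beta$ large, whp a maximizer satisfies

$$\ell(M)+\lambda(n-|M|)\le(\gamma_L+\varepsilon)n.$$

It uses only edges of length at most $\lambda$. These edges form $O(1)$ cycles of each fixed length in expectation, so $M$ has $o(n)$ cycles as a directed graph on $P$. Breaking them leaves $O(n/\lambda)$ paths. Join the paths by the nearest-neighbor rule, splitting the costs as in Observation 2, and let $\lambda\to\infty$. This proves convergence.

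Finally, put $u_i=\min_j\ell_{ij}$ and $v_j=\min_i(\ell_{ij}-u_i)$, so that $\ell_{ij}\ge u_i+v_j$. In the limit $\Pr(u_i>y)=e^{-y^2/2}$, with mean $\kappa=\sqrt{\pi/2}$ and second moment $2$.

The event $v_j>y$ says that, in every row $i$, the entry $\ell_{ij}$ exceeds the smallest other entry by more than $y$. The rows are independent, so its probability tends to

$$\exp\big(-\mathbb E(u_i+y)^2/2\big)=e^{-1-\kappa y-y^2/2}.$$

Apply (9) with $u_i$ and $v_j$ truncated at a constant, take expectations, and let the constant grow. The standard lower bound on Mills' ratio gives

$$\gamma_L\ge\kappa+\frac1e\int_0^\infty e^{-\kappa y-y^2/2}\,dy\ge\kappa+\frac{\kappa}{e(1+\kappa^2)}>1.43.\qquad\square$$

Propositions 4, 5, 10 and 11 together prove Proposition 1.

## 7 Conclusions

This paper has determined the limiting optimal values of the TSPPDF and the TSPPDL under independent exponential costs. Under LIFO, an optimal tour can afford only $o(n)$ of the arcs $(i,n+i)$. The freedom to interleave pickups and deliveries is then asymptotically worthless, and one matching problem captures the optimum. Under FIFO, interleaving cuts the cost by more than half, and no list of $e^{o(n)}$ words fixed in advance comes within a factor $\sqrt3$ of the optimum. This is consistent with the experimental finding of Cordeau et al. (2010a) that the FIFO problem is the harder one, although their instances are Euclidean and are not covered by our results.

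The FIFO upper bound is an existence proof. It remains open whether a polynomial-time algorithm can attain $\gamma_F$, and what the corresponding limit is for random Euclidean instances.

## References

- D. Alberici and P. Contucci. Solution of the monomer-dimer model on locally tree-like graphs. Rigorous results. *Communications in Mathematical Physics*, 331:975–1003, 2014.
- D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms*, 18:381–418, 2001.
- C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 157:183–208, 2013.
- F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO or FIFO loading. *INFOR*, 45:223–238, 2007.
- J.-F. Cordeau, M. Dell'Amico, and M. Iori. Branch-and-cut for the pickup and delivery traveling salesman problem with FIFO loading. *Computers & Operations Research*, 37:970–980, 2010a.
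- J.-F. Cordeau, M. Iori, G. Laporte, and J.J. Salazar-González. A branch-and-cut algorithm for the pickup and delivery traveling salesman problem with LIFO loading. *Networks*, 55:46–59, 2010b.
- R. Donaghey. Restricted plane tree representations of four Motzkin–Catalan equations. *Journal of Combinatorial Theory B*, 22:114–121, 1977.
- G. Erdogan, J.-F. Cordeau, and G. Laporte. The pickup and delivery traveling salesman problem with first-in-first-out loading. *Computers & Operations Research*, 36:1800–1808, 2009.
- K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495, 2021.
- A.M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81:171–175, 1990.
- T.S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.
- L.S. Heath and A.L. Rosenberg. Laying out graphs using queues. *SIAM Journal on Computing*, 21:927–958, 1992.
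- O.J. Heilmann and E.H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25:190–232, 1972.
- J. Kahn, B. Narayanan, and J. Park. The threshold for the square of a Hamilton cycle. *Proceedings of the American Mathematical Society*, 149:3201–3208, 2021.
- R.M. Karp. A patching algorithm for the nonsymmetric traveling-salesman problem. *SIAM Journal on Computing*, 8:561–573, 1979.
- J. Larsson Danielsson. A concentration inequality for random combinatorial optimisation problems. arXiv:2407.12672, 2024.
- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
- M. Mézard and G. Parisi. Replicas and optimization. *Journal de Physique Lettres*, 46:L771–L778, 1985.
- M. Olsen. Towards asymptotically optimal one-to-one PDP algorithms for capacity 2+ vehicles. arXiv:1610.09132, 2016.
- O. Riordan. Spanning subgraphs of random graphs. *Combinatorics, Probability and Computing*, 9:125–148, 2000.
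- D.M. Stein. An asymptotic, probabilistic analysis of a routing problem. *Mathematics of Operations Research*, 3:89–101, 1978.
- D.W. Walkup. On the expected value of a random assignment problem. *SIAM Journal on Computing*, 8:440–442, 1979.
- J. Wästlund. Replica symmetry and combinatorial optimization. arXiv:0908.1920, 2009.
- M. Zhukovskii. Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794, 2025.
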